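\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[STV and the Effect of Adding Identical Ballots]{Single Transferable Vote and the Effect of Adding Identical Ballots: A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
McCune showed that in a single transferable vote (STV) election with $S\ge 2$ seats, adding identical ballots which rank the winners on top can unseat $S-1$ of these winners, but not all $S$. We extend this worst-case analysis to a complete classification. For every ballot, every number of candidates, and every pair of distinct winner sets, we determine exactly how many added copies of the ballot can turn the first set into the second in some election. We use the Droop quota with exact fractional transfers, and we require that neither outcome depend on tie-breaking. Two explicit families of changes are impossible. For every other change the least number of copies is $1$, $2$, or $2S+5$, and all larger numbers also work. In particular, McCune's worst case can be caused by a single voter, in an electorate of polynomial rather than exponential size in $S$.
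\end{abstract}

\maketitle

\section{Introduction}

Suppose that you stay home on election day, and your five favorite candidates win the five seats on the city council. What could have happened had you voted? If the council is chosen by single transferable vote (STV), it may be that your one ballot would have removed your four top choices and given their seats to the four candidates you like least. This is an extreme \emph{involvement paradox}, in which extra ballots harm the candidate they rank first or help the candidate they rank last.

McCune \cite{McCune} asked how severe these paradoxes can be, and answered the question for a bloc of identical ballots which rank the original winners above everyone else. In this article we allow the ballot, the old winners, the new winners, and the size of the bloc to be arbitrary, and we determine exactly which combinations occur when the outcomes do not depend on tie-breaking. With three or more seats the answer is as follows. If the old and new councils share a member, then one copy of any ballot can cause the change. If they share no member, then two copies are needed when the ballot's first choice is an original loser. When its first choice is an original winner, $2S+5$ copies are needed, where $S$ is the number of seats. These numbers suffice, except that the last kind of change is impossible if the ballot ranks no new winner above an old one. With two seats there is one further exception.

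\section{Preliminaries}

We follow the notation of \cite{McCune}. There are $n$ candidates and $S$ seats, where $n>S\ge 1$. A \emph{ballot} is a strict ranking of one or more candidates, written with the symbol $\succ$. A candidate who appears on a ballot is considered to be ranked above every candidate who does not. A \emph{preference profile} $P$ is a finite collection of ballots. If $P$ has $V$ ballots then its (Droop) \emph{quota} is $q=\lfloor V/(S+1)\rfloor+1$, so that
\begin{equation}\label{quota}
V\le (S+1)q-1.
\end{equation}

At the start every candidate is \emph{hopeful}, and every ballot has weight $1$ and is held by its first choice. The number of votes a candidate holds is the total weight of their ballots. STV repeats the following steps.

\begin{enumerate}
\item Every hopeful with at least $q$ votes is elected. If $S$ candidates have been elected, the process stops. If only $S$ candidates have not been eliminated, all of them are elected and the process stops.
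\item If some elected candidate holds more than $q$ votes, we take one whose total $t$ is largest and transfer their \emph{surplus}: the fraction $(t-q)/t$ of the weight of each of their ballots moves to the highest-ranked hopeful on that ballot. If there is no surplus, a \emph{lowest} hopeful (one with the fewest votes) is eliminated, and each of their ballots moves at its current weight to its highest-ranked hopeful. Weight with no hopeful to move to is discarded.
\end{enumerate}

A \emph{count} is a run of this process with the ties broken in any way, and a \emph{stage} is the state of a count after an execution of step (1). We write $W(P,S)=W$ if \emph{every} count of $P$ elects the set $W$. This is the Scottish method as described in \cite{McCune}, where tied outcomes are also set aside. We use exact arithmetic, and we do not model the statutory provisions for rounding and tie-breaking.

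\begin{definition}
Let $W$ and $W'$ be sets of $S$ candidates. A collection of ballots $\mathcal{B}$ \textbf{can turn $W$ into $W'$} if there is a profile $P$ such that $W(P,S)=W$ and $W(P',S)=W'$, where $P'$ is obtained by adding $\mathcal{B}$ to $P$.
\end{definition}

When $\mathcal{B}$ consists of copies of one ballot, such a change is a \emph{paradox of positive involvement} if the ballot's first choice lies in $W\setminus W'$, and a \emph{paradox of negative involvement} if the candidate in last place lies in $W'\setminus W$. Each of the next two examples shows both paradoxes.

\begin{example}\label{ex-one}
Let $S=3$ and consider the 31 voters in Table \ref{table-one}. Candidate $C_1$ has a surplus of two votes, which is enough to lift $C_2$ over $C_4$, and the winners are $C_1$, $C_2$, and $C_3$. Now add the single ballot $C_3\succ C_2\succ C_1\succ C_4\succ C_5$. The quota rises, the surplus is halved, and $C_2$ is eliminated first. The new voter's two favorite candidates lose their seats to the two candidates that this voter ranks last.
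\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c|c|c|c|c}
Num. Voters & 9&1&2&2&6&3&2&6\\
\hline
1st choice & $C_1$&$C_1$&$C_2$&$C_2$&$C_3$&$C_4$&$C_4$&$C_5$\\
2nd choice & $C_2$&$C_4$&$C_4$&$C_5$&$C_5$&$C_2$&$C_3$&\\
3rd choice & $C_4$&$C_2$&&&&&&
\end{tabular}

\vspace{.1in}
\begin{tabular}{c|ccc}
\multicolumn{4}{c}{Quota $=8$}\\
\hline
Cand. & \multicolumn{3}{c}{Votes by Round}\\
\hline
$C_1$&\textbf{10}&&\\
$C_2$&4&5.8&\textbf{9}\\
$C_3$&6&6&\textbf{8}\\
$C_4$&5&5.2&\\
$C_5$&6&6&6\\
\hline
\end{tabular}
\qquad
\begin{tabular}{c|cccc}
\multicolumn{5}{c}{Quota $=9$}\\
\hline
Cand. & \multicolumn{4}{c}{Votes by Round}\\
\hline
$C_1$&\textbf{10}&&&\\
$C_2$&4&4.9&&\\
$C_3$&7&7&7&\\
$C_4$&5&5.1&8&\textbf{9}\\
$C_5$&6&6&8&\textbf{14}\\
\hline
\end{tabular}
\caption{The profile of Example \ref{ex-one}, with its count before (left) and after (right) one ballot is added. Bold totals mark elected candidates.}
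\label{table-one}
\end{table}

\begin{example}\label{ex-nine}
Let $S=2$. The 92 voters in Table \ref{table-nine} elect $C_1$ and $C_2$. If we add nine copies of $C_1\succ C_3\succ C_2\succ C_5\succ C_4$ then both winners lose, even though the new voters rank one of them first and the other originally exceeded quota in the first round. We will see that in no two-seat election can eight or fewer identical ballots, headed by a winner, unseat both winners.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{l|c|c|c|c|c|c}
Num. Voters & 2&11&33&12&23&11\\
\hline
1st choice & $C_1$&$C_1$&$C_2$&$C_3$&$C_4$&$C_5$\\
2nd choice & $C_3$&$C_4$&$C_5$&$C_1$&&$C_3$\\
3rd choice & &&$C_1$&&&$C_1$
\end{tabular}

\vspace{.1in}
\begin{tabular}{c|cccc}
\multicolumn{5}{c}{Quota $=31$}\\
\hline
Cand. & \multicolumn{4}{c}{Votes by Round}\\
\hline
$C_1$&13&13&25&\textbf{38}\\
$C_2$&\textbf{33}&&&\\
$C_3$&12&12&&\\
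$C_4$&23&23&23&23\\
$C_5$&11&13&13&\\
\hline
\end{tabular}
\qquad
\begin{tabular}{c|ccc}
\multicolumn{4}{c}{Quota $=34$}\\
\hline
Cand. & \multicolumn{3}{c}{Votes by Round}\\
\hline
$C_1$&22&22&\\
$C_2$&33&33&33\\
$C_3$&12&23&\textbf{34}\\
$C_4$&23&23&\textbf{34}\\
$C_5$&11&&\\
\hline
\end{tabular}
\caption{The profile of Example \ref{ex-nine}, with its count before (left) and after (right) nine ballots are added.}
\label{table-nine}
\end{table}

Paradoxes of this kind go back to the no-show paradox of Fishburn and Brams \cite{FB}. See \cite{HP, Mohsin, Moulin} for single-winner results and \cite{MG, McCune} for occurrences in Scottish elections. The sensitivity of multiwinner STV to small changes is also well known \cite{Miller}. Bredereck et al.\ \cite{BFK} proved that swapping two adjacent candidates on one ballot can replace the whole winner set. They use a version of STV which transfers whole ballots and regards a set as winning if some way of breaking ties elects it.

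The closest results to ours are Propositions 1 and 2 of \cite{McCune}, which concern identical added ballots with the original winners in the top $S$ places. The first says that at least one winner survives. The second says that the top $S-1$ candidates on these ballots can be replaced by the bottom $S-1$. For $S>2$, its proof adds $2(S+1)$ ballots to a profile of $(S+1)10^S$ voters.

\section{Worst-Case Scenarios}

Which changes of the winner set can a given ballot cause, and how many copies does it take? Our main result answers both questions.

\begin{theorem}\label{main}
Let $n>S\ge1$, let $W\ne W'$ be sets of $S$ candidates, and let $b$ be a complete or partial ballot with first choice $c$. No number of copies of $b$ can turn $W$ into $W'$ if
\begin{enumerate}
\item[(a)] $c\in W$, $W\cap W'=\emptyset$, and $b$ ranks no member of $W'$ above a member of $W$; or
\item[(b)] $S=2$, $c\in W\setminus W'$, and every candidate belongs to $W\cup W'$.
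\end{enumerate}
In all other cases, $m$ copies of $b$ can turn $W$ into $W'$ if and only if
\[
m\ge
\begin{cases}
1 & \text{if } W\cap W'\neq\emptyset,\\
2 & \text{if } W\cap W'=\emptyset \text{ and } c\notin W,\\
2S+5 & \text{if } W\cap W'=\emptyset \text{ and } c\in W.
\end{cases}
\]
Whenever the change is possible, it occurs for a profile $P$ of $O(mS^5)$ complete ballots, where the implied constant is absolute.
\end{theorem}

Proposition 1 of \cite{McCune} is contained in case (a). The first item below strengthens Proposition 2 of \cite{McCune}, with no extra candidates. The other two show that the guarantee of a surviving winner disappears when the winners are moved only slightly from the top $S$ places. All three are instances of the theorem.

\begin{cor}
Let $S\ge 2$ and let $b$ be a complete ballot.
\begin{enumerate}
\item Suppose $n\ge\max(2S-1,4)$ and the winners occupy the top $S$ places of $b$. One copy of $b$ can replace its top $S-1$ candidates by its bottom $S-1$.
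\item Suppose $n\ge 2S+1$ and the winners occupy places $2,\dots,S+1$ of $b$. Two copies of $b$, and no fewer, can replace all of them by its bottom $S$ candidates.
\item Suppose $n\ge\max(2S,5)$ and the winners occupy places $1,\dots,S-1$ and $S+1$ of $b$. Then $2S+5$ copies of $b$, and no fewer, can unseat all of them.
\end{enumerate}
\end{cor}

We prove the negative parts of the theorem first and then give the constructions. Throughout, $m\ge 1$ is the number of added ballots, $V$ is the number of ballots in $P$, and $q$ and $q'$ are the quotas of $P$ and $P'$. Note that $0\le q'-q\le m$.

\subsection{Changes which cannot occur}

For a profile $R$, a set of candidates $H$, and $u\in H$, let $R_H(u)$ be the number of ballots in $R$ on which $u$ is the highest-ranked member of $H$.

\begin{lemma}\label{totals}
Consider a stage of a count of $R$, with quota $Q$, at which $H$ is the set of non-eliminated candidates. Let $\sigma=\sum_{u\in H}\max(R_H(u)-Q,0)$. Then each $u\in H$ holds at least $\min(R_H(u),Q)$ votes and at most $\min(R_H(u),Q)+\sigma$ votes.
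\end{lemma}

\begin{proof}
A candidate who has reached quota holds at least $Q$ votes. Any other $u\in H$ holds the ballots counted by $R_H(u)$ at full weight, because they have passed only through eliminated candidates. This gives the lower bounds. Together the members of $H$ hold at most $\sum_{u\in H}R_H(u)$ votes, which is the sum of the lower bounds plus $\sigma$.
\end{proof}

The \emph{exit} of a losing candidate in a count is the last stage at which that candidate is hopeful. A loser gives up no ballots before their exit.

\begin{lemma}\label{exit}
Suppose $W(R,S)=U$ and $u\notin U$. In any count of $R$, every member of $U$ holds strictly more votes than $u$ at the exit of $u$.
\end{lemma}

\begin{proof}
The members of $U$ who have been elected have reached quota, and $u$ has not. If some member of $U$ is still hopeful, then the count has not stopped and $u$ is about to be eliminated. That member cannot be tied with $u$, since otherwise another count would eliminate them.
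\end{proof}

The next two propositions refine the vote-counting argument of \cite[Proposition 1]{McCune}, and they share the following setup. Suppose $W(P,S)=W$ and $W(P',S)=W'$ are disjoint. Call a set $H$ \emph{shared} if it is the set of non-eliminated candidates at some stage of a count of $P$ and also at some stage of a count of $P'$. The set of all candidates is shared, and every shared set contains $W\cup W'$.

Fix a minimal shared set $H$ and two such counts, and consider in each count the last stage at which the non-eliminated set is $H$. Since $|H|>S$, each count either has stopped with all its winners at quota or is about to eliminate someone. Minimality gives the following property.
\begin{equation}\label{diverge}
\text{If neither count has stopped, no candidate is a lowest hopeful in both.}
\end{equation}
Write $p=P_H$ and $p'=P'_H$, and set
\[
A=\{u\in H: p(u)\ge q\},\qquad \sigma=\sum_{u\in A}(p(u)-q).
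\]
By Lemma \ref{totals}, $A\subseteq W$. Thus in the count of $P'$ each $w\in A$ is a loser, who holds $p(w)\ge q$ ballots of $P$ at full weight from this stage until their exit.

\begin{prop}\label{one-ballot}
If $W\cap W'=\emptyset$, then a single ballot cannot turn $W$ into $W'$.
\end{prop}

\begin{proof}
Suppose that it can. If $w\in A$, then Lemma \ref{exit} at the exit of $w$ in the count of $P'$ gives $V+1>(S+1)q$, contradicting \eqref{quota}. Hence $A=\emptyset$, and $p(u)\le p'(u)\le p(u)+1\le q\le q'$ for all $u\in H$. By Lemma \ref{totals} the vote totals in the two counts are exactly $p$ and $p'$. In particular, nobody has been elected in the count of $P$, which is about to eliminate some candidate $u$.

At most one candidate has reached quota in the count of $P'$. If this count has stopped, then $S=1$, $q'=q$, and the winner $v$ has $p(v)=q-1$. Lemma \ref{exit} at the exit of $v$ in the count of $P$ gives $V>2q-2$. But \eqref{quota}, applied to $P'$, gives $V+1\le 2q-1$, a contradiction.

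So the count of $P'$ is about to eliminate some $v$. If $p'(u)\le p'(v)$, then $u$ is a lowest hopeful in both counts. Otherwise $p(v)\le p'(v)\le p'(u)-1\le p(u)$, and $v$ is a lowest hopeful in both. Either case contradicts \eqref{diverge}.
\end{proof}

The first assertion of the next proposition does not need identical ballots, and so it extends \cite[Proposition 1]{McCune} in that direction as well.

\begin{prop}\label{lower}
Suppose $W\cap W'=\emptyset$, and a collection $\mathcal{B}$ of $m$ ballots, each with its first choice in $W$, can turn $W$ into $W'$. Then some ballot of $\mathcal{B}$ ranks a member of $W'$ above a member of $W$. If the ballots of $\mathcal{B}$ are identical, then $m\ge 2S+5$.
\end{prop}

\begin{proof}
For $u\in H\setminus W$ we have $p'(u)=p(u)<q\le q'$. For $u\in W$ we have $p'(u)<q'$ because $u$ loses in $P'$. By Lemma \ref{totals} the totals in the count of $P'$ are exactly $p'$. Thus nobody has been elected in that count, and it is about to eliminate some $v$.

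We claim that if $\sigma\le 1$, then the count of $P$ has stopped. If not, it is about to eliminate some $u\notin W$, and \eqref{diverge} gives $p'(v)\le p'(u)-1=p(u)-1$. In the count of $P$, Lemma \ref{totals} shows that $u$ holds at least $p(u)$ votes, while $v$ holds at most $p(v)+1\le p'(v)+1\le p(u)<q$. So $v$ is a lowest hopeful in both counts. This contradicts \eqref{diverge} and proves the claim.

If $A$ were empty, then $\sigma=0$ and nobody would have reached quota in the count of $P$, contrary to the claim. So $A\ne\emptyset$. Let $w$ be any member of $A$, and continue the count of $P'$. At the exit of $w$, this candidate holds at least $q$ ballots of $P$, and each member of $W'$ holds more than $q$ votes. By \eqref{quota} these votes cannot all come from $P$. Hence an added ballot has reached a member of $W'$ while $w$ was hopeful, and this ballot ranks that member above $w$.

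Now assume that the added ballots are identical, with first choice $c\in W$. They cannot move until $c$ is eliminated. By the previous paragraph, every $w\in A$ therefore differs from $c$ and is hopeful at the exit of $c$. In particular $S\ge2$. At the exit of $c$, each member of $W'$ holds more than $p(c)+m$ votes, all from $P$, and $w$ holds at least $q$ ballots of $P$. Thus $S(p(c)+m)+q<V<(S+1)q$, and so
\begin{equation}\label{small-m}
p(c)+m<q.
\end{equation}

This has two consequences. First, $\sigma\ge2$. Otherwise $c$ would hold at most $p(c)+1<q$ votes in the count of $P$, and that count would not have stopped. Second, $A$ has only one member. If it had two, then at the earlier of their exits in the count of $P'$ there would be $S+2$ candidates with at least $q$ votes each. This would give $V+m\ge(S+2)q>V+q$, contradicting \eqref{small-m}.

Hence $A=\{w\}$ and $p(w)\ge q+2$. Since $w$ loses in $P'$, we have $q'\ge q+3$. At the exit of $w$ every member of $W'$ holds more than $q+2$ votes. At least one of them holds $q+3$ or more, because either one of them has reached quota, or nobody has been elected and all totals are integers. Since $S\ge2$,
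\[
V+m>(S+1)(q+2)+1\ge V+2S+4,
\]
where the last step uses \eqref{quota}. Therefore $m\ge 2S+5$.
\end{proof}

The remaining obstruction is special to two seats. An instance of it with three candidates is noted in \cite{McCune}.

\begin{prop}\label{two-seats}
Suppose $S=2$ and every candidate belongs to $W\cup W'$. Copies of a ballot with first choice $c\in W\setminus W'$ cannot turn $W$ into $W'$.
\end{prop}

\begin{proof}
Suppose that they can. Write $W=\{c,w\}$ and let $Y=W'\setminus W$, which is the set of all other candidates. Since $c$ loses in $P'$, this candidate has fewer than $q'-m\le q$ first-place votes in $P$. The members of $Y$ have fewer than $q$ first-place votes in both profiles. Thus only $w$ can be elected at the first stage of either count. Candidate $w$ starts with the same ballots in both counts, so the two surpluses $s$ and $s'$ of $w$ (taken to be $0$ if $w$ is below quota) satisfy $s-m\le s'\le s$.

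Let $f$ and $f'$ be the vote totals in the two counts once this surplus, if any, has been transferred. Then
\[
f'(c)\ge f(c),\qquad f'(w)\ge f(w),\qquad f'(y)\le f(y)<q \quad\text{for all } y\in Y.
\]
Choose $y\in Y$ with $f(y)$ least. We have $f(y)<f(c)$ and $f(y)<f(w)$. Indeed, if $c$ has reached quota in the count of $P$ then so has $w$, and this is clear. Otherwise that count is about to eliminate someone, and each of $c$ and $w$ either has reached quota or is not a lowest hopeful.

It follows that $f'(y)<f'(c)$ and $f'(y)<f'(w)$. Nobody except possibly $w$ has been elected in the count of $P'$, so this count now eliminates a member of $Y\subseteq W'$, a contradiction.
\end{proof}

\subsection{All other changes occur}

Fix $W\neq W'$, a ballot $b$ with first choice $c$, and $m\ge1$. Let
\[
K=W\cap W',\qquad X=W\setminus W',\qquad Y=W'\setminus W,\qquad d=|X|=|Y|\ge1,
\]
and let $Z$ be the set of candidates outside $W\cup W'$. In building $P$ we specify only the beginning of each ballot. Unless we say otherwise, it may be extended to a complete ranking in any way.

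We arrange for $X$ and $Y$ to be two evenly matched teams, so that the team which suffers the first elimination collapses. The idea of spreading second preferences evenly over the opposing team appears in \cite{BFK} and \cite{McCune}. We need a version which tolerates a limited number of arbitrary ballots.

\begin{lemma}\label{chain}
Consider a stage of a count with quota $Q$ which is about to eliminate a candidate. Let $F$ and $G$ be disjoint nonempty sets of hopefuls, and let $L$ and $E$ satisfy $t:=L/|F|>E$. Assume that
\begin{enumerate}
\item[(i)] each member of $F\cup G$ holds $L$ designated \emph{core} ballots of weight $1$, and the other ballots held by $F\cup G$ have total weight at most $E$;
\item[(ii)] for all $g\in G$ and $f\in F$, exactly $t$ of the core ballots held by $g$ have $f$ as their next hopeful;
\item[(iii)] every hopeful outside $F\cup G$ holds more than $L+E$ votes;
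\item[(iv)] every lowest hopeful belongs to $G$.
\end{enumerate}
Then, until someone is elected or $G$ is exhausted, only members of $G$ are eliminated. After $j$ such eliminations each member of $F$ holds between $L+jt$ and $L+jt+E$ votes, and each remaining member of $G$ holds at most $L+E$.

Suppose also that $F\cup G$ is the set of all hopefuls, that $|F|$ seats remain, and that
\begin{equation}\label{window}
L+(k-1)t+E<Q\le L+kt
\end{equation}
for some integer $k$ with $1\le k\le|G|$. Then $F$ wins the remaining seats.
\end{lemma}

\begin{proof}
The first elimination is from $G$. Each elimination from $G$ gives $t$ core ballots to every member of $F$ and none to anyone else, which proves the bounds. For $j\ge1$ they show that every hopeful outside $G$ holds more than $L+E$ votes, so the next elimination is again from $G$. Under \eqref{window}, nobody reaches quota during the first $k-1$ eliminations, and all of $F$ reach it at the $k$th.
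\end{proof}

The next two propositions use the same core. Set
\[
E=64dSm,\qquad N=2(d+1)E,\qquad L=dN,\qquad Q_0=4d^2E.
\]
The \emph{standard core} has $N$ ballots $x\succ y$ and $N$ ballots $y\succ x$ for every $x\in X$ and $y\in Y$. It contains $2d^2N=(d+1)Q_0$ ballots. Whenever we use it, both quotas will lie in $[Q_0,Q_0+E]$, and the teams will hold non-core weight at most $E$. If $d\ge2$ then
\[
L+(d-2)N+E=Q_0-3E\qquad\text{and}\qquad L+(d-1)N\ge Q_0+2E.
\]
So a team member with at most $L+E$ votes is below quota, and \eqref{window} holds with $t=N$ and $k=d-1$. By Lemma \ref{chain}, we obtain the following principle.
\begin{quote}
$(\ast)$ Suppose that $K$ has been elected, no surplus remains, and the hopefuls are exactly the two teams. If all lowest hopefuls are on one team, then the other team wins the remaining $d$ seats.
\end{quote}
For $d=1$ the principle is trivial. In that case, however, a team member might reach quota and end the count earlier, and we check this possibility in each proof.

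When $K\neq\emptyset$, the added ballots decide between the teams by acting on a common winner $a$. They change either the size of $a$'s surplus or the time at which $a$ is elected. Both mechanisms occur in the examples of \cite{McCune}. Here we make them work for every ballot and every $m$.

\begin{prop}\label{overlap}
Suppose $W\cap W'\ne\emptyset$ and case \textup{(b)} of Theorem \ref{main} does not hold. Then for every $m\ge1$, $m$ copies of $b$ can turn $W$ into $W'$.
\end{prop}

\begin{proof}
Here $S\ge2$. Fix $a\in K$. Let $r=1$ if $c\ne a$, and let $r=2$ if $c=a$. We will choose an integer $q$ and build $P$ with $V=(S+1)q-r$ ballots, so that its quota is indeed $q$. The increase $\delta=q'-q=\lfloor (m-r)/(S+1)\rfloor+1$ satisfies
\begin{equation}\label{delta}
1\le\delta\le m\ \text{ if } r=1,\qquad\qquad 0\le\delta\le m/2\ \text{ if } r=2.
\end{equation}

\smallskip
\noindent\emph{Case 1: $K=\{a\}$ and $Z=\emptyset$.} Then $d=S-1$. Since (b) fails, there is an $x_1\in X$ with $x_1\ne c$. Choose any $y_1\in Y$. Let $(u,v)=(x_1,y_1)$ if $r=1$, and $(u,v)=(y_1,x_1)$ if $r=2$. Set $h=Sm$ and $q=Q_0+(4d-2)m$. Let $P$ consist of the standard core and
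\begin{itemize}
\item $q+h-r$ ballots $a\succ u$ and one ballot $a\succ v$;
\item $h-1$ ballots with $v$ first;
\item $2h$ ballots headed by each member of $(X\cup Y)\setminus\{u,v\}$.
\end{itemize}
Then $V=SQ_0+(4d-2)h+q-r=(S+1)q-r$. Both quotas lie in $[Q_0,Q_0+E]$, and the non-core weight held by the teams is at most $(4d-2)h+m\le E$.

Candidate $a$ is elected at the first stage of both counts. If $r=1$, the surplus is $h$ in $P$ and $h-\delta$ in $P'$. If $r=2$, it is $h-1$ in $P$ and $h-1+m-\delta$ in $P'$. By \eqref{delta}, the smaller of the two surpluses lies in $[1,h-1]$. The larger is $h-1+\eta$, where $\eta=1$ if $r=1$, and $\eta=m-\delta\in[m/2,m]$ if $r=2$.

In the count with the smaller surplus, a positive part of it goes to $v$. Since $u\ne c$, candidate $u$ then holds fewer than $L+h-1$ votes and is the unique lowest hopeful.

In the count with the larger surplus, any added ballots start with $a$. The number of $a$'s ballots which do not move to $u$ is $1$ if $r=1$ and at most $m+1$ if $r=2$, so it is at most $4\eta$. Each carries weight less than $2h/q\le 1/8$. After the transfer, $u$ therefore holds more than $L+h-1+\eta/2$ votes and $v$ holds fewer. All other hopefuls hold at least $L+2h$, so $v$ is the unique lowest hopeful.

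For either value of $r$, the lowest hopeful is thus $y_1$ in $P$ and $x_1$ in $P'$, and $(\ast)$ gives the result. If $d=1$, then $q=L+h$. A team member can then reach quota at the first stage only if it is $y_1=c$ in $P'$, and one who reaches quota through the transfer is the one with more votes. In both cases the outcome is as required.

\smallskip
\noindent\emph{Case 2: $|K|\ge2$ or $Z\ne\emptyset$.} If $|K|\ge2$, choose $g\in K\setminus\{a\}$. Otherwise choose $g\in Z$, taking $g=c$ if $c\in Z$. Let $K_0=K\setminus\{a,g\}$. Let $(F,G)=(X,Y)$ if $r=1$, and $(F,G)=(Y,X)$ if $r=2$. Set $\nu=2Sm$ and $D=8d\nu=E/4$, and choose $e\in\{0,\dots,d\}$ so that
\[
q=Q_0+\frac{D+1+|K_0|m+e}{d+1}
\]
is an integer. Let $P$ consist of the standard core and
\begin{itemize}
\item $q+1-r$ ballots $a\succ u$, with $u$ spread as evenly as possible over $G$;
\item $q+D$ ballots (if $g\in K$) or $D$ ballots (if $g\in Z$) of the form $g\succ a\succ u$, with $u$ spread as evenly as possible over $F$;
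\item $q+m$ ballots headed by each member of $K_0$, with a member of $X$ second;
\item $e$ padding ballots with a member of $X$ first.
\end{itemize}
In each of the first two groups, every value of $u$ occurs on at least a fraction $1/(2d)$ of the ballots. We have $V=(d+1)q+|K|q-r=(S+1)q-r$, and both quotas lie in $(Q_0,Q_0+E]$.

All of $K\setminus\{a\}$ are elected at the first stage of both counts. By \eqref{delta}, $a$ is elected at the first stage of exactly one count, with a surplus of at most $m$. We call it the \emph{early} count; it is the count of $P$ if $r=1$ and of $P'$ if $r=2$. In the other, \emph{late}, count, $a$ starts at most $m$ votes short of quota.

The order of events is as follows. If $g\in K$, then $g$'s surplus is at least $D-m$ and all others are at most $2m$, so $g$'s is transferred first. Once no surplus remains, the members of $Z$ are eliminated, since they hold only added ballots. If $g\in Z$, then after any first-stage surplus of $a$ is transferred, the members of $Z\setminus\{g\}$ are eliminated, followed by $g$, who holds between $D$ and $D+m$ votes. In the late count with $g\in Z$, any added ballots start with a member of $X\cup Y\cup\{g\}$. So in every case, $a$ receives nothing in the late count before $g$'s ballots move.

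Candidate $g$ transfers weight at most $D+m$. The ballots $g\succ a\succ u$ of $P$ account for at least $D-m$ of this weight, since $g$ retains at most $q+m$ votes if elected and none if eliminated. Call the following \emph{stray} weight: the padding ballots, the added ballots, the surpluses of $K_0$, and the surplus of $a$ in the early count. Since $d+|K_0|\le S-1$, the stray weight is at most
\[
d+m+(|K_0|+1)m+m\le (S+2)m\le\nu.
\]
The non-core weight which reaches the teams is at most $D+m+\nu\le E$.

In the early count, the ballots $g\succ a\succ u$ skip $a$ and give each member of $F$ at least $(D-m)/(2d)>3\nu$ votes. The members of $G$ gain only stray weight, and so hold at most $L+\nu$ votes. By $(\ast)$, $F$ wins.

In the late count, these ballots go to $a$, who is elected with a surplus between $D-2m$ and $D+m$. Candidate $a$ began with at least $Q_0$ ballots $a\succ u$, so the newly received ballots account for at most
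\[
\frac{(D+m)^2}{Q_0}\le\frac{2D^2}{16d^2D}\le\nu
\]
of this surplus. Each member of $G$ therefore gains at least $(D-2m-\nu)/(2d)>3\nu$ votes, while each member of $F$ holds at most $L+2\nu$. By $(\ast)$, $G$ wins.

If $d=1$, then both quotas exceed $L+4\nu$. So only the favored candidate can reach quota before $(\ast)$ applies, and only after $a$ has been elected, which leaves the outcome unchanged. For either value of $r$, we conclude that $W(P,S)=K\cup X$ and $W(P',S)=K\cup Y$.
\end{proof}

We turn to disjoint winner sets, for which $X=W$, $Y=W'$, and $d=S$.

\begin{prop}\label{two-ballots}
Suppose $W\cap W'=\emptyset$ and $c\notin W$. Then for every $m\ge2$, $m$ copies of $b$ can turn $W$ into $W'$.
\end{prop}

\begin{proof}
Fix $x_1\in X$. In both profiles below, $P'$ has $(S+1)Q_0$ core ballots and at most $E$ others, so both quotas lie in $[Q_0,Q_0+E]$. The members of $Z\setminus\{c\}$ have no votes and are the first to be eliminated.

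Suppose $c\in Y$. To the standard core add one ballot with $x_1$ first, and two ballots headed by each member of $(X\cup Y)\setminus\{x_1,c\}$. The unique lowest team member is $c$ in $P$ and $x_1$ in $P'$, so $(\ast)$ applies. If $S=1$, the required winner has a majority at the first stage.

Suppose $c\in Z$. For each $y\in Y$, replace the $N$ core ballots $x_1\succ y$ by $N/2$ ballots $x_1\succ c\succ y$ and $N/2$ ballots $c\succ x_1\succ y$. Then add
\begin{itemize}
\item $m+1$ ballots $c\succ x_1$;
\item $m+2$ ballots with $x_1$ first and a member of $Y$ second;
\item $2m+2$ ballots headed by each member of $Y$;
\item $2m+3$ ballots headed by each member of $X\setminus\{x_1\}$.
\end{itemize}
Nobody reaches quota at the first stage; for $S=1$ this holds because $V=2L+4m+5$ and no total exceeds $L+2m+2$.

In $P$, candidate $c$ has $L/2+m+1$ votes, one fewer than $x_1$, and is eliminated. The members of $X$ then hold $L+2m+3$ votes each and the members of $Y$ hold $L+2m+2$, so $X$ wins. In $P'$, candidate $c$ has $L/2+2m+1>L/2+m+2$ votes, and $x_1$ is eliminated instead. Now $c$ holds $L+2m+1$ votes and is the unique lowest hopeful. Moreover, $c$ holds $L$ core ballots which pass evenly to $Y$. So $Y$ wins, by Lemma \ref{chain} with $F=Y$ and $G=(X\setminus\{x_1\})\cup\{c\}$ if $S\ge 2$, and directly if $S=1$.
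\end{proof}

The last construction matches the bound in Proposition \ref{lower}, and the proof of that bound tells us what to build. As in Example \ref{ex-nine}, an original winner must have a surplus of at least two votes in $P$, yet finish just behind all of the new winners in $P'$.

\begin{prop}\label{many-ballots}
Suppose $W\cap W'=\emptyset$, $c\in W$, and neither \textup{(a)} nor \textup{(b)} of Theorem \ref{main} holds. Then for every $m\ge 2S+5$, $m$ copies of $b$ can turn $W$ into $W'$.
\end{prop}

\begin{proof}
Since (a) fails, the highest-ranked member $\ell$ of $Y=W'$ on $b$ is ranked above some $w\in W$. Then $w\neq c$, so $S\ge2$. Choose $y^*\in Y\setminus\{\ell\}$. We will give $w$ exactly $T$ first-place votes, where $V+m=(S+1)T+2$. Then $q'=T+1$, so $w$ starts below quota in $P'$. In $P$, candidate $w$ is elected at once with surplus
\[
s=T-q=\left\lceil\frac{m-2}{S+1}\right\rceil-1,
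\]
and $2\le s\le m$ because $m\ge 2S+5$. Members of $Z$ with no votes are eliminated before anyone else, and we ignore them.

\smallskip
\noindent\emph{Case 1: $S=2$.} Since (b) fails, there is a candidate $z\in Z$. Take $T=18m$ and the following profile, for which $V+m=54m+2$.
\begin{center}
\begin{tabular}{l|c|c|c|c|c|c|c}
Num. Voters & $18m$&$4m$&$4m$&$8m+1$&$8m+1$&$5m$&$6m$\\
\hline
1st choice & $w$&$z$&$z$&$\ell$&$y^*$&$c$&$c$\\
2nd choice & $z$&$\ell$&$y^*$&$c$&$c$&$\ell$&$y^*$
\end{tabular}
\end{center}
In $P$, the surplus raises $z$ to $8m+s\ge 8m+2$ votes. One of $\ell$ and $y^*$ is eliminated, and $c$ is elected with $19m+1$ votes. In $P'$, candidate $z$ is eliminated first, which brings $\ell$ and $y^*$ to $12m+1$ votes each. Then $c$ is eliminated with $12m$ votes. The added ballots go to $\ell$, and both $\ell$ and $y^*$ reach $18m+1=q'$.

\smallskip
\noindent\emph{Case 2: $S\ge3$.} Let $X_0=W\setminus\{w\}$ and choose $x_1\in X_0\setminus\{c\}$. The teams $X_0$ and $Y$ have different sizes, so we use new parameters:
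\[
E=S^2m,\quad N=2E,\quad L=S(S-1)N,\quad T=(2S-1)(S-1)N+(S-2)m+1.
\]
The core consists of $(S-1)N$ ballots $x\succ y$ and $SN$ ballots $y\succ x$ for all $x\in X_0$ and $y\in Y$. Each member of $X_0\cup Y$ thus heads $L$ core ballots. The other ballots of $P$ are
\begin{itemize}
\item $T$ ballots $w\succ x_1$;
\item one ballot headed by each member of $Y$;
\item $m$ ballots $x\succ y$ for all $x\in X_0\setminus\{x_1\}$ and $y\in Y$, except that this number is $0$ for $c\succ\ell$ and $m+2$ for $c\succ y^*$.
\end{itemize}
We complete every ballot of $P$ not headed by $w$ so that $w$ is last. We also arrange that each $y\in Y\setminus\{y^*\}$ is the next member of $Y$ on at least one ballot headed by $y^*$.

Sort the ballots of $P'$ not headed by $w$ according to their highest-ranked member of $Y$. The added ballots make up for the missing ballots $c\succ\ell$, so each member of $Y$ gets
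\[
L+(S-1)^2N+1+(S-2)m=T
\]
of them, except that $y^*$ gets $T+2$. Hence $V+m=(S+1)T+2$, as required. Since $s\le m$, the non-core weight held by $X_0\cup Y$ in either count is at most $S+S(S-2)m+2\le E$.

Consider $P$. After $w$'s surplus is transferred, every member of $X_0$ holds at least $L+2$ votes and every member of $Y$ holds $L+1$. Since $T-m\le q\le T$,
\[
L+(S-2)SN+E<(2S-1)(S-1)N<q\le 2S(S-1)N=L+(S-1)SN.
\]
Lemma \ref{chain}, with $F=X_0$, $G=Y$, $t=SN$, and $k=S-1$, shows that $W(P,S)=W$.

Consider $P'$. The unique lowest hopeful is $x_1$, with $L$ votes, and $w$ holds $T>L+E$. We apply the first part of Lemma \ref{chain} with $F=Y$, $G=X_0$, and $t=(S-1)N$. During the first $S-2$ eliminations no team member holds more than $(2S-2)(S-1)N+E<T$ votes. Also, $w$ receives nothing, because every ballot not headed by $w$ ranks a member of $Y$ above $w$. So all of $X_0$ is eliminated before anyone is elected.

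At this point $y^*$ holds $T+2$ votes, while $w$ and the other members of $Y$ hold $T$ each. Candidate $y^*$ is elected with a surplus of one vote. The added ballots are with $\ell$, so this surplus is divided among the $S-1\ge2$ other members of $Y$, each of whom receives an amount strictly between $0$ and $1$. Then $w$ is the unique lowest hopeful and is eliminated. Hence $W(P',S)=W'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Cases (a) and (b) are impossible by Propositions \ref{lower} and \ref{two-seats}. The bounds $m\ge2$ and $m\ge2S+5$ are necessary by Propositions \ref{one-ballot} and \ref{lower}. Sufficiency follows from Propositions \ref{overlap}, \ref{two-ballots}, and \ref{many-ballots}. In each construction $P$ consists of complete ballots and has quota $O(mS^4)$, so $V=O(mS^5)$ by \eqref{quota}.
\end{proof}

\section{Conclusion}

With three or more seats, what is written on an additional ballot places no restriction on the changes it can cause. If neither outcome depends on tie-breaking, one ballot can turn one winner set into another exactly when the two sets have a member in common. The ranking matters only when a bloc of identical ballots is to replace every winner, and then it determines whether the bloc needs $2$ voters, needs $2S+5$, or cannot succeed at all.

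These results describe what is possible, and they say nothing about how often it happens. The lower bounds also rely on our treatment of ties, since under a fixed tie-breaking rule one ballot can already change the winner of a one-seat election. Two natural problems remain: to classify the changes caused by ballots which are not identical, and to find the corresponding thresholds for Meek's method, in which elected candidates continue to receive transfers.

\end{document}
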